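# A short proof of asymptotic normality for while-alive regression

Claude

*Autonomous unpublished manuscript*

## Abstract

While-alive regression relates covariates to the burden of recurrent and fatal events per unit of time alive. Fang, Uno and Li (2025) fit this model by inverse probability of censoring weighting, with a Cox model for censoring, and their main theorem gives the limiting normal law of the estimator. We give a short, self-contained proof. The key observation is that, up to an error of order $1/n$, the weighted estimating function equals the uncensored one minus a partial likelihood score. One martingale calculation therefore handles both the regression model and the censoring model, and no expansion or rate of convergence for the Breslow estimator is needed. Two terms in the printed variance formula require correction. We prove the corrected formula and show by example that the printed one fails.

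## 1 Introduction

Clinical trials often combine repeated nonfatal events and death into one endpoint. Patients who live longer have more time to accumulate events, so the while-alive loss rate divides the expected event burden by the restricted mean survival time (Mao, 2023). Fang, Uno and Li (2025), hereafter FUL, developed a regression model for this rate. Their Theorem 1 states that the estimator is asymptotically normal, with a variance that accounts for fitting the censoring model.

Their proof follows the customary route for estimated censoring weights. It quotes linear representations of the Cox and Breslow estimators, linearizes the weights, substitutes them into the estimating function, and reduces the resulting double sum to a single sum. Consistency is argued separately. The Breslow representation must hold uniformly in time and is a theorem in its own right (Andersen and Gill, 1982; Lopuhaä and Nane, 2013).

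Several earlier ideas suggest another route. Efron (1967) described the Kaplan–Meier estimator as redistributing the mass of each censored subject; see also Strawderman and Baer (2023). Robins and Rotnitzky (1992) wrote the true weight as one minus a censoring martingale integral, and showed that estimating the weights reduces the variance. Their identity is algebraic and is known to hold for arbitrary working censoring distributions; Mao (2026) gives a related finite-sample identity. Zhao and Tsiatis (1997) and Bang and Tsiatis (2000) used a filtration that contains the uncensored data from the start. Closest to our setting, Overgaard (2024) expressed the influence function of Kaplan–Meier weighted regression as an uncensored term plus a martingale.

In this paper, we apply the Robins–Rotnitzky identity to the *estimated* weights, before any linearization. The effect of censoring then has the form of a Cox score with a predictable covariate. This removes the Breslow representation, the linearization in the baseline hazard, and the projection of the double sum. What remains is the score calculation of Andersen and Gill (1982) and a concavity argument in the manner of Hjort and Pollard (1993). Each is proved in a few lines and used twice, once for each model. Section 2 illustrates the idea, Section 3 states the theorem, and the Appendix contains the proof.

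## 2 Motivating example

Consider Kaplan–Meier weights, and imagine that all event histories are known while the censorings are revealed in time order. The weighted sum starts at its uncensored value. Suppose that subject $j$ is censored from a risk set of $m>1$ subjects, whose current weighted contributions $H_1,\dots,H_m$ have mean $\bar H$. Subject $j$ is removed and the other weights are multiplied by $m/(m-1)$, so the sum changes by

$$
-H_j+\frac1{m-1}\sum_{i\ne j}H_i=-\frac m{m-1}\,(H_j-\bar H).
$$

The contrast $H_j-\bar H$ is an increment of a partial likelihood score. The same thing happens under a Cox model, with the mean weighted by relative risks.

## 3 Methods

### 3.1 While-alive regression model

Subject $i$ has covariates $Z_i$, an event history $\mathcal H_i$ with death time $D_i$, and a censoring time $C_i$. The $n$ subjects are independent and identically distributed, and $C_i\perp\mathcal H_i\mid Z_i$. Follow-up ends at $U_i=D_i\wedge C_i$, and $\Delta_i=\mathbb I(D_i\le C_i)$.

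Let $L_i(t)$ be the weighted number of recurrent and terminal events in $[0,D_i\wedge t]$. The model is

$$
\frac{E\{L_i(t)\mid Z_i\}}{E(D_i\wedge t\mid Z_i)}=g\{\beta^\top\widetilde Z_i(t)\},
$$

where $g=\eta^{-1}$ is the increasing inverse link, and $\widetilde Z_i(t)$ collects products of the covariates with fixed basis functions. For stacking times $t_1,\dots,t_V\in(0,\tau)$, put

$$
X_{iv}=\widetilde Z_i(t_v),\qquad 
\varepsilon_{iv}(\beta)=X_{iv}\{L_i(t_v)-g(\beta^\top X_{iv})(D_i\wedge t_v)\}.
$$

As in FUL, the target $\beta^0$ solves $E\sum_v\varepsilon_{iv}(\beta^0)=0$. We write $\varepsilon_{iv}=\varepsilon_{iv}(\beta^0)$. The proof does not require the regression model to be correct.

### 3.2 Censoring model and estimating equation

On $[0,\tau]$, censoring follows the Cox model $G(t\mid Z_i)=\exp\{-r_i\Lambda(t)\}$, with $r_i=\exp(\theta^\top Z_i)$. As usual, an intercept is left out of this model, and closing the study at $\tau$ is not counted as a censoring event. Define

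$$
Y_i(t)=\mathbb I(U_i\ge t),\quad N_i(t)=\mathbb I(U_i\le t,\Delta_i=0),\quad N=\sum_iN_i,\quad M_i(t)=N_i(t)-\int_0^tY_ir_i\,d\Lambda .
$$

For a candidate coefficient $\vartheta$, the share of subject $i$ in the risk set is

$$
p_i(u;\vartheta)=\frac{Y_i(u)e^{\vartheta^\top Z_i}}{\sum_jY_j(u)e^{\vartheta^\top Z_j}}\qquad(0/0=0).
$$

The Cox estimator $\widehat\theta$ is a zero of

$$
Q_n(\vartheta)=n^{-1}\sum_i\int_0^\tau Z_i\{dN_i(u)-p_i(u;\vartheta)\,dN(u)\},
$$

which is the gradient of the concave, normalized log partial likelihood.

The numerator of the FUL weight is $\mathbb I(U_i\le t)\Delta_i+\mathbb I(U_i>t)=1-N_i(t)$. The true weight and the weight based on the Breslow estimator are therefore

$$
W_i(t)=\{1-N_i(t)\}\exp\int_0^tY_ir_i\,d\Lambda,\qquad
\widehat W_i(t;\vartheta)=\{1-N_i(t)\}\exp\int_0^tp_i(u;\vartheta)\,dN(u).
$$

The estimator $\widehat\beta$ solves $\Psi_n(\beta,\widehat\theta)=0$, where

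$$
\Psi_n(\beta,\vartheta)=n^{-1}\sum_{i,v}\widehat W_i(t_v;\vartheta)\,\varepsilon_{iv}(\beta).
$$

This is the FUL estimating function, since $L_i(t_v)$ and $D_i\wedge t_v$ equal their observed versions whenever the weight is nonzero.

### 3.3 Asymptotic properties

Write $s^{(d)}(u)=E\{Y_i(u)r_iZ_i^{\otimes d}\}$ for $d=0,1,2$, and $\bar z=s^{(1)}/s^{(0)}$. Here $z^{\otimes d}$ means $1$, $z$ and $zz^\top$, respectively. The regularity conditions are as follows.

(i) The vectors $Z_i$ and $X_{iv}$ are bounded.

(ii) The function $\Lambda$ is finite and continuous on $[0,\tau]$, with $\Lambda(0)=0$, and $s^{(0)}(\tau)>0$.

(iii) The matrix $I_\theta=\int_0^\tau\{s^{(2)}/s^{(0)}-\bar z^{\otimes2}\}s^{(0)}\,d\Lambda$ is positive definite.

(iv) The matrix $\Omega=E\sum_v\dot g(\beta^{0\top}X_{iv})(D_i\wedge t_v)X_{iv}^{\otimes2}$ is positive definite.

(v) Each $L_i(t_v)$ has a finite second moment. The derivative $\dot g$ exists and is locally bounded on the domain of $g$, an open interval containing the supports of the $\beta^{0\top}X_{iv}$.

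Conditions (i)–(iv) follow from those of FUL. Condition (v) spells out what their variance and Taylor expansion leave implicit. Its smoothness requirement is weaker than continuous differentiability.

**Theorem 1.** *Under (i)–(v), $\widehat\theta$ and $\widehat\beta$ exist with probability tending to one, and any choice of these roots satisfies*

$$
\sqrt n(\widehat\beta-\beta^0)=\Omega^{-1}n^{-1/2}\sum_i\phi_i+o_p(1)\ \xrightarrow{d}\ \mathcal N(0,\Omega^{-1}\Sigma\,\Omega^{-1}).
$$

*Here $\Sigma=E(\phi_i^{\otimes2})$ and*

$$
\phi_i=\sum_{v=1}^V\Big\{\varpi_{iv}+\kappa_\theta(t_v)\xi_i+\int_{[0,t_v]}\zeta_i(u)\,d\kappa_\Lambda(u,t_v)\Big\},
$$

*with*

$$
\varpi_{iv}=W_i(t_v)\varepsilon_{iv},\qquad 
\xi_i=\int_0^\tau(Z_i-\bar z)\,dM_i,\qquad 
\zeta_i(u)=\int_0^u\frac{dM_i}{s^{(0)}},
$$

$$
\kappa_\theta(t_v)=E\Big\{\varpi_{iv}r_i\int_0^{U_i\wedge t_v}(Z_i-\bar z)^\top d\Lambda\Big\}I_\theta^{-1},\qquad
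\kappa_\Lambda(u,t_v)=E\{\varpi_{iv}r_i\,\mathbb I(U_i\wedge t_v\le u)\}.
$$

Appendices A.1 and A.2 prove the theorem, using a compact form of $\phi_i$. For $u\le t_v$, the measure $d\kappa_\Lambda(\cdot,t_v)$ gives mass $E\{\varpi_{iv}r_iY_i(u)\}$ to $[u,t_v]$. Fubini's theorem then yields

$$
\phi_i=\sum_v\varpi_{iv}+\int_0^\tau a\,dM_i+KI_\theta^{-1}\xi_i, \tag{1}
$$

where

$$
a(u)=\sum_v\mathbb I(u\le t_v)\frac{E\{\varpi_{iv}r_iY_i(u)\}}{s^{(0)}(u)},\qquad K=\sum_v\kappa_\theta(t_v)I_\theta .
$$

**Remark 1.** The statement printed in FUL has $t_v$ in place of the upper limit $U_i\wedge t_v$ in $\kappa_\theta$. It also has $\mathbb I(u\le t_v)$ in place of $\mathbb I(U_i\wedge t_v\le u)$ in $\kappa_\Lambda$. Read literally, that statement is false, as Appendix A.3 shows. The version above is evidently the intended one: their derivation carries $U_i\wedge t_v$ until its last step, and their first arXiv version has our $\kappa_\Lambda$.

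## 4 Discussion

The simplification comes from keeping the estimated weight inside a martingale integral. There it is only a predictable integrand, so consistency is enough to replace it by its limit. The variance contribution of the baseline hazard arises from centering at the risk-set mean, as in the Cox score.

The argument uses independence between subjects, which is the setting of Theorem 1 of FUL. It does not cover their supplementary results for clustered data, where censoring times may be dependent within a cluster.

## Appendix

### A.1 Preliminary results for the weights, scores and roots

Let $\|\cdot\|$ denote the supremum norm on $[0,\tau]$. Integrals without limits are over this interval. We use two textbook results.

- **Law of large numbers** (Ranga Rao, 1963). Let $A_i$ be independent copies of a process that is right-continuous with left limits, or left-continuous with right limits. If $E\|A_1\|<\infty$, then $\|n^{-1}\sum_iA_i-EA_1\|\to0$ almost surely.
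- **Lenglart's inequality** (Andersen et al., 1993, Section II.5). A locally square-integrable martingale $m$ with $m(0)=0$ satisfies $P(\|m\|>x)\le y/x^2+P\{\langle m\rangle(\tau)>y\}$ for all $x,y>0$.

Let $\mathcal F_t$ be generated by all the $(Z_i,\mathcal H_i)$ and all the indicators $\mathbb I(C_i\le u)$, $u\le t$. In particular, every $\varepsilon_{iv}$ is $\mathcal F_0$-measurable. Given $\mathcal F_0$, the $D_i$ are fixed and the $C_i$ are independent with continuous cumulative hazards $r_i\Lambda$. Hence, almost surely, no two $N_i$ jump together, and the $M_i$ are orthogonal martingales with $d\langle M_i\rangle=Y_ir_i\,d\Lambda$.

We first record some consequences of the law of large numbers. The limits in this paragraph are in probability, uniformly in time, in $i\le n$, and in $|\vartheta-\theta|\le n^{-1/4}$. Since the covariates are bounded,

$$
S^{(d)}:=n^{-1}\sum_jY_je^{\vartheta^\top Z_j}Z_j^{\otimes d}\to s^{(d)},\qquad \bar Z:=S^{(1)}/S^{(0)}\to\bar z .
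$$

By (ii), there is thus a constant $c$ such that, with probability tending to one,

$$
p_i=Y_ie^{\vartheta^\top Z_i}/(nS^{(0)})\le c/n. \tag{2}
$$

If $f_n\to f$ uniformly, with $f$ bounded and nonrandom, then $n^{-1}\int_0^tf_n\,dN\to\int_0^tfs^{(0)}d\Lambda$. Indeed, $N(\tau)\le n$ lets us replace $f_n$ by $f$, and the law of large numbers applies. Take $f_n$ to be $1/S^{(0)}$, $\bar Z/S^{(0)}$ and $S^{(2)}/S^{(0)}-\bar Z^{\otimes2}$ in turn. As $\partial_\vartheta p_i=p_i(Z_i-\bar Z)$, we obtain

$$
\widehat W_i(t;\vartheta)-W_i(t)\to0, \tag{3}
$$

$$
\partial_\vartheta\widehat W_i(t;\vartheta)-W_i(t)\,r_i\int_0^{U_i\wedge t}(Z_i-\bar z)\,d\Lambda\to0,\qquad 
\partial_\vartheta Q_n(\vartheta)\to-I_\theta. \tag{4}
$$

From now on, an omitted argument $\vartheta$ means the true value $\theta$. Then $p_i$ is predictable and $\widehat W_i$ is adapted. Put $d\widehat M_i=dN_i-p_i\,dN$.

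**Lemma 1 (weights).** *Uniformly in $i\le n$ and $t\le\tau$,*

$$
W_i(t)=1-\int_0^tW_i(u-)\,dM_i(u),\qquad 
\widehat W_i(t)=1-\int_0^t\widehat W_i(u-)\,d\widehat M_i(u)+O_p(n^{-1}).
$$

*Proof.* The first identity is the product rule. For the second, $\widehat W_i$ starts at one and changes only at jumps of $N$. At such a jump it is multiplied by $(1-d)e^{p_i}$, where $d\in\{0,1\}$ is the jump of $N_i$, while $\widehat M_i$ jumps by $d-p_i$. For both values of $d$,

$$
|(1-d)e^{p_i}-1+(d-p_i)|\le p_i^2+d\,p_i .
$$

There are at most $n$ jumps, and at most one has $d=1$. On the event (2) we have $\widehat W_i\le e^c$, so the total error is at most $e^c(c^2+c)/n$. ∎

**Lemma 2 (scores).** *Let $H_i$ and $\widehat H_i$ be adapted and left-continuous with right limits. Suppose that $H_i$ is a fixed function of $(Z_i,\mathcal H_i,C_i)$, that $E\|H_i\|<\infty$, and that $n^{-1}\sum_i\|\widehat H_i-H_i\|^2=o_p(1)$. Then, with $\bar h=E(H_iY_ir_i)/s^{(0)}$,*

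$$
n^{-1/2}\sum_i\int\widehat H_i\,d\widehat M_i=n^{-1/2}\sum_i\int(H_i-\bar h)\,dM_i+o_p(1).
$$

*Proof.* Since $p_i\sum_jY_jr_j=Y_ir_i$, we have $d\widehat M_i=dM_i-p_i\sum_jdM_j$. The two sums therefore differ by exactly $n^{-1/2}\sum_i\int A_i\,dM_i$, with the predictable integrand

$$
A_i=(\widehat H_i-H_i)-\Big(\sum_jp_j\widehat H_j-\bar h\Big).
$$

By (2) and the Cauchy–Schwarz inequality, $\|\sum_jp_j(\widehat H_j-H_j)\|=o_p(1)$. By the law of large numbers, $\|\sum_jp_jH_j-\bar h\|=o_p(1)$. Each coordinate of the difference thus has predictable variation at most $\Lambda(\tau)\,n^{-1}\sum_ir_i\|A_i\|^2=o_p(1)$. Lenglart's inequality completes the proof. ∎

**Lemma 3 (roots).** *Let $F_n$ be the gradient of a differentiable concave random function, defined on an open convex set containing a fixed neighborhood of $x_0$. Suppose that $\sqrt nF_n(x_0)=O_p(1)$ and that, uniformly for $h$ in bounded sets,*

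$$
\sqrt n\{F_n(x_0+h/\sqrt n)-F_n(x_0)\}=-Ah+o_p(1),
$$

*where $A$ is a fixed positive definite matrix. Then $F_n$ has a zero with probability tending to one, and every zero $\widehat x$ satisfies $\sqrt n(\widehat x-x_0)=A^{-1}\sqrt nF_n(x_0)+o_p(1)$.*

*Proof.* Put $h_n=A^{-1}\sqrt nF_n(x_0)=O_p(1)$ and fix $\delta>0$. Uniformly over $|y|=\delta$,

$$
y^\top\sqrt n\,F_n\{x_0+(h_n+y)/\sqrt n\}=-y^\top Ay+o_p(1).
$$

With probability tending to one, the concave function therefore has negative outward derivative on the whole sphere of radius $\delta/\sqrt n$ about $x_0+h_n/\sqrt n$. Its maximum over the enclosed ball is then interior, which gives a zero of $F_n$. By concavity the outward derivative stays negative beyond the sphere, so all zeros lie inside. Since $\delta$ is arbitrary, the result follows. ∎

### A.2 Proof of Theorem 1

**Step 1: the estimating function at the true $\theta$.** Define the predictable processes

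$$
H_i(u)=W_i(u-)\sum_v\varepsilon_{iv}\mathbb I(u\le t_v),\qquad 
\widehat H_i(u)=\widehat W_i(u-)\sum_v\varepsilon_{iv}\mathbb I(u\le t_v).
$$

Multiply the identities of Lemma 1 at $t=t_v$ by $\varepsilon_{iv}$ and sum. This gives

$$
\sum_v\varpi_{iv}=\sum_v\varepsilon_{iv}-\int H_i\,dM_i, \tag{5}
$$

$$
n\Psi_n(\beta^0,\theta)=\sum_{i,v}\varepsilon_{iv}-\sum_i\int\widehat H_i\,d\widehat M_i+O_p(1). \tag{6}
$$

Lemma 2 applies to (6), by (3) and $E|\varepsilon_{iv}|^2<\infty$. To identify $\bar h$, note that $W_i$ is a bounded martingale by Lemma 1. Conditioning on $\mathcal F_{u-}$ shows that, for any bounded function $f$,

$$
E\{H_i(u)Y_i(u)f(Z_i)\}=\sum_v\mathbb I(u\le t_v)\,E\{\varpi_{iv}Y_i(u)f(Z_i)\}. \tag{7}
$$

In particular, $\bar h=a$. Combining (5), (6) and Lemma 2,

$$
\sqrt n\,\Psi_n(\beta^0,\theta)=n^{-1/2}\sum_i\Big(\sum_v\varpi_{iv}+\int a\,dM_i\Big)+o_p(1). \tag{8}
$$

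**Step 2: estimation of $\theta$.** Lemma 2 with both processes equal to $Z_i$ gives $\sqrt nQ_n(\theta)=n^{-1/2}\sum_i\xi_i+o_p(1)$, which is $O_p(1)$. By (4) and Lemma 3, $\widehat\theta$ exists with probability tending to one, and

$$
\sqrt n(\widehat\theta-\theta)=I_\theta^{-1}n^{-1/2}\sum_i\xi_i+o_p(1).
$$

Also by (4), $\partial_\vartheta\Psi_n(\beta^0,\vartheta)\to K$ in probability, uniformly for $|\vartheta-\theta|\le n^{-1/4}$. Integrating this derivative from $\theta$ to $\widehat\theta$, and using (8) and (1), we obtain

$$
\sqrt n\,\Psi_n(\beta^0,\widehat\theta)=n^{-1/2}\sum_i\phi_i+o_p(1). \tag{9}
$$

The $\phi_i$ are independent, identically distributed and square-integrable. They have mean zero by (1), (5) and the definition of $\beta^0$. The central limit theorem shows that (9) converges in law to $\mathcal N(0,\Sigma)$.

**Step 3: estimation of $\beta$.** The weights are nonnegative and $g$ is increasing, so $\Psi_n(\cdot,\widehat\theta)$ is the gradient of a concave function. Let $h$ range over a bounded set, choose $b$ with $|h^\top X_{iv}|\le b$, and put

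$$
\omega_n(x)=\sup_{0<|y|\le b/\sqrt n}\Big|\frac{g(x+y)-g(x)}y-\dot g(x)\Big|.
$$

Condition (v) and bounded convergence give $E\,\omega_n(\beta^{0\top}X_{iv})\to0$. The weights are uniformly $O_p(1)$ by (3). Hence, uniformly in $h$,

$$
\begin{aligned}
&\sqrt n\{\Psi_n(\beta^0+h/\sqrt n,\widehat\theta)-\Psi_n(\beta^0,\widehat\theta)\}\\
&\quad=-\frac1n\sum_{i,v}\widehat W_i(t_v;\widehat\theta)\,\dot g(\beta^{0\top}X_{iv})(D_i\wedge t_v)X_{iv}^{\otimes2}h
+O_p\Big\{\frac1n\sum_{i,v}\omega_n(\beta^{0\top}X_{iv})\Big\}\\
&\quad=-\Omega h+o_p(1).
\end{aligned}
$$

The last equality uses (3), $E\{W_i(t_v)\mid\mathcal F_0\}=1$ and the law of large numbers. Lemma 3 and (9) now give the theorem. ∎

### A.3 A counterexample to the printed variance formula

This section justifies Remark 1 and is not part of the proof above. Let $\Sigma_0=E\{(\sum_v\varpi_{iv})^{\otimes2}\}$. When the regression model holds, $E(\varpi_{iv}\mid Z_i)=0$. The printed $\kappa_\theta$ and $\kappa_\Lambda$ are both expectations of $\varpi_{iv}$ times a function of $Z_i$, so both vanish. The printed formula therefore asserts that $\Sigma=\Sigma_0$.

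To find the actual value, write (1) as $\phi_i=\sum_v\varpi_{iv}+\int q_i\,dM_i$, where $q_i=a+KI_\theta^{-1}(Z_i-\bar z)$. By (7) and $E\{(Z_i-\bar z)Y_ir_i\}=0$,

$$
E\int H_iq_i^\top Y_ir_i\,d\Lambda=E\int q_i^{\otimes2}Y_ir_i\,d\Lambda=\int a^{\otimes2}s^{(0)}d\Lambda+KI_\theta^{-1}K^\top=:B .
$$

Equation (5) and the martingale isometry then give $\Sigma=\Sigma_0-2B+B=\Sigma_0-B$.

Now let $Z\sim\text{Bernoulli}(1/2)$ and $D,C\sim\text{Exp}(1)$ be independent. Give weight one to death and weight zero to recurrences. Take the log link, $X=Z$, $V=1$, $t_1=1$ and $\tau=2$. Both models are correct, with $\beta^0=\theta=0$, and all the regularity conditions hold. Here $\varepsilon=Z\{\mathbb I(D\le1)-D\wedge1\}$ and $s^{(0)}(u)=e^{-2u}$. Direct integration gives

$$
\Sigma_0=E(\varepsilon^2e^{D\wedge1})=\tfrac23,\qquad 
a(u)s^{(0)}(u)=E\{\varepsilon\,\mathbb I(D\ge u)\}=-\tfrac12ue^{-u}\quad(0\le u\le1).
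$$

Thus $B\ge\int_0^1u^2/4\,du=1/12$. The true value satisfies $\Sigma\le7/12$, whereas the printed formula gives $2/3$.
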